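\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\NN}{\mathcal N}
\newcommand{\XX}{\mathcal X}
\newcommand{\KK}{\mathcal K}
\newcommand{\EE}{\mathcal E}
\newcommand{\OO}{\mathcal O}
\newcommand{\LL}{\mathcal L}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Overdetermination control for large data]{Global control of the Kawahara equation with an overdetermination condition by five boundary inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Kawahara equation on $(0,L)$ with its five boundary values as controls. The known results on prescribing a weighted integral $\int_0^Lu(t,x)\omega(x)\,dx$ require small data or a short time. With five controls we remove both restrictions, for every weight $\omega\in H^5\cap H^2_0$ with $\omega''(0)=0\neq\omega''(L)$, and we prescribe the final state as well. In any time and for any length, any two states of $L^2$ are joined exactly by a solution whose weighted integral equals a given compatible $H^1$ function at every instant. The proof rests on a second result: with the same controls, the solution can follow any continuous path in $L^2$, uniformly in time, with an arbitrarily small error in $H^{-2}$.
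\end{abstract}
\maketitle

\section{Introduction}

\subsection{Setting of the problem}
The Kawahara equation \cite{Kaw} describes long waves for which fifth order dispersion cannot be neglected. In $Q_T=(0,T)\times(0,L)$ we consider real solutions of
\begin{equation}\label{sys}
\begin{cases}
u_t+u_x+u_{xxx}-u_{xxxxx}+uu_x=f,\\
u(t,0)=h_1(t),\quad u(t,L)=h_2(t),\quad u_x(t,0)=h_3(t),\\
u_x(t,L)=h_4(t),\quad u_{xx}(t,L)=h(t),\\
u(0,x)=u_0(x),
\end{cases}
\end{equation}
where $f$ is given, together with the \emph{integral overdetermination condition}
\begin{equation}\label{IO}
\int_0^Lu(t,x)\omega(x)\,dx=\varphi(t),\qquad t\in[0,T].
\end{equation}
Capistrano-Filho and de Sousa \cite{CS} proposed \eqref{IO} as a control objective for \eqref{sys}. For fixed $h_1,\dots,h_4$ they found a unique $h$ that achieves it, provided that the data or the time are small. Smallness enters because \eqref{IO} turns $h$ into a feedback that is quadratic in $u$, while $h^2$ is the rate at which energy enters the interval. Since $h$ is unique, it cannot also be used to limit this growth or to choose the final state. This leads to two questions about the full set of boundary inputs.

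\medskip
\noindent\textbf{Problem I.} Can boundary controls enforce \eqref{IO} for data of any size and any $T$, and also bring the solution to a prescribed final state?

\medskip
\noindent\textbf{Problem II.} Beyond one weighted integral, how much of the history of the solution can be dictated from the boundary?

\subsection{Bibliographical comments}
\subsubsection{Overdetermination results}
Integral conditions are classical in inverse problems \cite{POV}. Faminskii \cite{Fa} studied them for the Korteweg--de Vries (KdV) equation. After \cite{CS}, the theory was extended to unbounded domains \cite{CSG}, to odd order systems with several conditions \cite{BF1}, and to generalized KdV equations with arbitrary growth \cite{BF2}. All these results assume small data or a short time, and none prescribes the final state.

\subsubsection{Controllability results}
Glass and Guerrero \cite{GG} proved local boundary controllability results for fifth order KdV equations. Ahamed and Mondal \cite{AM} and Mondal \cite{Mo} obtained global approximate controllability of the periodic Kawahara equation, with a finite dimensional force acting on the whole circle. For KdV, Chapouly \cite{Ch} proved global exact controllability in any time, using a spatially constant interior force in addition to boundary controls. These works impose no condition at intermediate times.

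\subsection{Notations and main results}
We write $\|\cdot\|$ for the norm of $L^2(0,L)$, and $H^{-2}(0,L)$ for the dual of $H_0^2(0,L)$. As in \cite{CS}, put $\widetilde h=(h_1,\dots,h_4)$ and
\begin{gather*}
X(Q_T)=C([0,T];L^2(0,L))\cap L^2(0,T;H^2(0,L)),\\
\mathcal H=H^{2/5}(0,T)^2\times H^{1/5}(0,T)^2,\qquad
\mathcal J=\{\omega\in H^5\cap H^2_0(0,L):\omega''(0)=0\}.
\end{gather*}
The left side of \eqref{IO} is denoted by $(Qu)(t)$. Finally,
\[
P=\partial_x+\partial_x^3-\partial_x^5,\quad \PP=\partial_t+P,\quad \NN(u)=\PP u+uu_x,\quad \Omega(k)=k^5+k^3-k,
\]
so that $\PP e^{i(kx+\Omega(k)t)}=0$. Our first result solves Problem I.

\begin{theorem}\label{main}
Let $T,L>0$, $f\in L^2(Q_T)$ and $\omega\in\mathcal J$ with $\omega''(L)\ne0$. Let $u_0,u_T\in L^2(0,L)$ and $\varphi\in H^1(0,T)$ satisfy
\[
\int_0^Lu_0\omega\,dx=\varphi(0),\qquad \int_0^Lu_T\omega\,dx=\varphi(T).
\]
Then there are controls $(\widetilde h,h)\in\mathcal H\times L^2(0,T)$ for which \eqref{sys} has a solution $u\in X(Q_T)$ that satisfies \eqref{IO} and $u(T)=u_T$.
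\end{theorem}

The conditions on $\varphi$ are also necessary, by \eqref{Qid} below. The theorem therefore describes all the triples $(u(0),Qu,u(T))$ that the system can produce. The second result answers Problem II.

\begin{theorem}\label{path}
Let $T,L>0$, $f\in L^2(Q_T)$, $\gamma\in C([0,T];L^2(0,L))$ and $\eps>0$. There are controls $h_1,\dots,h_4,h\in C_c^\infty(0,T)$ for which \eqref{sys}, with $u_0=\gamma(0)$, has a solution $u\in X(Q_T)$ such that
\[
\max_{0\le t\le T}\|u(t)-\gamma(t)\|_{H^{-2}(0,L)}\le\eps,\qquad \|u(T)-\gamma(T)\|\le\eps .
\]
\end{theorem}

The path $\gamma$ need not satisfy any equation. In particular, any finite number of conditions \eqref{IO} can be met simultaneously within any uniform tolerance, if the weights are linearly independent in $H_0^2$ and the targets are continuous and compatible with $u_0$.

\subsection{Heuristic of the article and further comments}
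\subsubsection{Heuristic of the article}
For Theorem \ref{path} we send waves of frequency about $N$ and amplitude about $N^2$ through the interval. As $N\to\infty$, the slow part $v$ of the solution obeys
\[
\NN(v)+m'(t)-2m(t)v_x+\partial_x\Sigma(t,x)=f,
\]
where $m$ is quadratic and $\Sigma$ is quartic in the normalized amplitudes. Resonances let us choose the force $\partial_x\Sigma$ from a dense set. Concentrating the waves in short pulses then makes $m$, and the $H^{-2}$ norm of the waves, small without changing this force.

For Theorem \ref{main}, suppose that $\omega''(L)>0$. Theorem \ref{path} provides a solution $U$ with $QU\le\varphi$. A rapidly oscillating layer at $x=L$ has a positive mean. It fills the gap $\varphi-QU$ up to a small error, with almost no effect on the interior, and the feedback of \cite{CS} removes that error. A Fredholm argument and Brouwer's theorem then make the final state exact.

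Several ideas come from elsewhere. Creating control directions through the nonlinearity goes back to Coron \cite{Co} and Agrachev--Sarychev \cite{AS}; see \cite{AS,Sh} for topological arguments that give exactness in finite dimensions. The expansion is one of resonant geometric optics \cite{JMR}, and Carles \cite{Ca} exploits the generation of a mean mode for KdV. Concentration in pulses is the intermittency of convex integration \cite{BV}, used for weak solutions of generalized KdV equations in \cite{GMPR}. The weighted estimates follow Kato \cite{Ka}, and the layer is an analogue of steady streaming \cite{Ri}.

\subsubsection{Further comments}
\begin{itemize}
\item No length $L$ is excluded and no interior control is used.
\item We use all five boundary inputs and give no bound on their size. We do not claim global solvability with $h$ alone.
\item Theorem \ref{path} is false for the linear equation, and it is false with $L^2$ in place of $H^{-2}$. In either case it would force $\gamma$ to be a distributional solution.
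\end{itemize}

\subsection{Outline of the work}
Section \ref{S2} reviews well-posedness, and Section \ref{S3} contains two linear lemmas. Theorem \ref{path} is proved in Section \ref{S4} and Theorem \ref{main} in Section \ref{S5}.

\section{A review of well-posedness results}\label{S2}

\subsection{The bounded interval}
Let $I=[t_0,t_1]\subset[0,T]$ and $Q_I=I\times(0,L)$. Sobolev spaces on $I$ carry the restriction norm. We use the following result of Zhao and Zhang \cite[Lemma 3.1]{ZZ}; see also \cite[Lemma 2.3]{CS}.

\begin{lemma}\label{lin}
Let $a\in L^2(0,L)$, $h\in L^2(I)$, $F\in L^2(Q_I)$ and $\widetilde h\in\mathcal H(I)$. The equation $\PP u=F$, with $u(t_0)=a$ and the boundary conditions of \eqref{sys}, has a unique mild solution $u=S(a,h,F,\widetilde h)$, and
\[
\|u\|_{X(Q_I)}\le C(T,L)\big(\|a\|+\|h\|_{L^2(I)}+\|F\|_{L^2(Q_I)}+\|\widetilde h\|_{\mathcal H(I)}\big).
\]
\end{lemma}

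Let $\XX(I)$ be the range of $S$, with the Hilbert norm of the data, and write $h[u]=u_{xx}(\cdot,L)$. Smooth functions belong to $\XX(I)$. The exponents in $\mathcal H$ are less than $1/2$, so $C_c^\infty$ data are dense. Such data give smooth solutions, which justifies the integrations by parts below. For the same reason on the exponents, elements on adjacent intervals can be concatenated if their states agree at the junction. Multiplication by smooth functions of $t$ is bounded on $\XX(I)$, and the embedding $\XX(I)\subset L^2(Q_I)$ is compact by the Aubin--Lions lemma.

For $\omega\in\mathcal J$ and $u\in\XX(I)$, integration by parts gives
\begin{equation}\label{Qid}
(Qu)'=\omega''(L)h[u]+\sum_{i=1}^4c_ih_i+\int_0^L(u\,P\omega+\omega\,\PP u)\,dx,
\end{equation}
where the $h_i$ are the traces of $u$ and the constants $c_i$ depend on $\omega$. From
\begin{equation}\label{GN}
\|uv_x\|\le C\|u\|^{3/4}\|u\|_{H^2}^{1/4}\|v\|^{1/2}\|v\|_{H^2}^{1/2}
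\end{equation}
we get $\|uv_x\|_{L^2(Q_I)}\le C|I|^{1/8}\|u\|_X\|v\|_X$. By contraction, \eqref{sys} is locally well posed in $\XX$. The data for which the solution exists on $[0,T]$ form an open set, on which the solution depends continuously on the data.

When $\omega''(L)\ne0$, define $\KK(u)=(f-uu_x,H(u))\in L^2(Q_I)\times L^2(I)$ by
\[
\omega''(L)H(u)=\varphi'-\sum c_ih_i-\int_0^L\big(u\,P\omega+\omega(f-uu_x)\big)dx .
\]
By \eqref{Qid}, the equations $\NN(u)=f$ and $(Qu)'=\varphi'$ are equivalent to
\begin{equation}\label{loop}
(\PP u,h[u])=\KK(u).
\end{equation}
Since $\|h_i\|_{L^2(I)}\le C|I|^{1/5}\|h_i\|_{H^{1/5}(I)}$, the derivative of $\KK$ satisfies
\begin{equation}\label{Lip}
\|\KK'(u)\|\le C|I|^{1/8}(1+\|u\|_{\XX(I)}).
\end{equation}
Moreover, $\KK'(u)$ is compact. Indeed, a weakly null sequence in $\XX(I)$ tends to zero in $L^p(I;L^2(0,L))$ for all $p<\infty$, and its traces $h_i$ tend to zero in $L^2(I)$. It then suffices to use \eqref{GN} and H\"older's inequality.

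The contraction $u\mapsto S(a,H(u),f-uu_x,\widetilde h)$ gives the local theorem of \cite{CS} in the following form.

\begin{lemma}\label{loc}
Let $\omega\in\mathcal J$, $\omega''(L)\neq0$ and $\int a\omega=\varphi(t_0)$. Suppose that the norms of $a,f,\varphi'$ in $L^2$ and of $\widetilde h$ in $\mathcal H$ are at most $r$. If $|I|$ is small in terms of $r$, there is a unique $u\in\XX(I)$ with initial state $a$, traces $\widetilde h$, $\NN(u)=f$ and $Qu=\varphi$. Its norm is at most $Cr$, and it depends continuously on the data. Consequently, on an arbitrary interval the solution continues as long as $\|u(t)\|$ stays bounded.
\end{lemma}

\subsection{The real line}
Put $|w|_s=\|e^xw\|_{H^s(\R)}$. Conjugation by $e^x$ replaces the frequency $\xi$ by $\zeta=\xi+i$, and
\begin{equation}\label{diss}
\operatorname{Im}\Omega(\xi+i)=5\xi^4-7\xi^2-1\ge\xi^4-5 .
\end{equation}
Hence solutions of the Cauchy problem for $\PP w=F$ satisfy the parabolic estimate
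\begin{equation}\label{par}
\sup_{[0,T]}|w|_s^2+\int_0^T|w|_{s+2}^2\,dt\le C\Big(|w(0)|_s^2+\int_0^T|F|_{s-2}^2\,dt\Big).
\end{equation}
Let $\EE$ be the space of $u\in L^2(0,T;H^4_{loc}(\R))\cap C([0,T];H^2_{loc}(\R))$ with $\PP u\in L^2(0,T;L^2_{loc}(\R))$. Such a function lies in $H^1(0,T;H^{-1}_{loc})$. By interpolation it lies in $H^{(2-j)/5}(0,T;H^{2+j}_{loc})$ for $j=0,1,2$, which controls all the traces in \eqref{sys}. Mollifying in $x$, we see that restriction maps $\EE$ continuously into $\XX([0,T])$.

\section{Auxiliary results}\label{S3}

The first lemma is a smoothing estimate that is stronger near $x=L$. For large $N$, put $s=L-x+1/N$ and
\[
D(w)^2=\int_0^L\Big(\frac{w^2}{s^5}+\frac{w_x^2}{s^3}\Big)dx .
\]
Define $\rho$ by $\rho(0)=1$ and $\rho'=1+N^{-1/4}/s$. Then $1\le\rho\le L+2$ for large $N$.

\begin{lemma}\label{hardy}
If $w=S(a,h,F,0)$, then, with $C$ independent of $N$,
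\[
\frac d{dt}\int\rho w^2+5\|w_{xx}\|^2+\frac{D(w)^2}{2N^{1/4}}\le C(\|w\|^2+h^2)+2\int\rho wF .
\]
\end{lemma}

\begin{proof}
Multiplication by $2\rho w$ gives
\begin{multline*}
\frac d{dt}\int\rho w^2+\int\big(5\rho'w_{xx}^2-5\rho'''w_x^2+\rho^{(5)}w^2\big)+3\int\rho'w_x^2+w_{xx}(t,0)^2\\
=\rho(L)h^2+\int(\rho'+\rho''')w^2+2\int\rho wF .
\end{multline*}
The second integral equals $5\|w_{xx}\|^2+N^{-1/4}K$, where
\[
K=\int\big(5s^{-1}w_{xx}^2-10s^{-3}w_x^2+24s^{-5}w^2\big).
\]
Extend $w\in H^2_0(0,L)$ by zero and write $w=s^2g(\log s)$. Then $K=\int_\R(5g''^2+15g'^2+4g^2)$ and $D(w)^2=\int_\R(g'^2+5g^2)$. Thus $K\ge\frac45D(w)^2$. We conclude by using $s^{-1}+2s^{-3}\le\frac14s^{-5}+C$ on the right side.
\end{proof}

The second lemma lets us prescribe $h$ together with the \emph{final} state.

\begin{lemma}\label{back}
There is a linear operator $S^-:L^2(0,L)\times L^2(Q_I)\times L^2(I)\to\XX(I)$, bounded uniformly in $I\subset[0,T]$, such that $w=S^-(a,F,h)$ satisfies $w(t_1)=a$, $\PP w=F$ and $h[w]=h$.
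\end{lemma}

\begin{proof}
The reflection $(t,x)\mapsto(t_0+t_1-t,L-x)$ changes $\PP$ into $-\PP$. For a solution of the form $S(\cdot,0,\cdot,0)$, the energy identity bounds the trace of the second derivative at $x=0$ in $L^2(I)$. By reflection and density we obtain $w^1\in\XX(I)$, linear and bounded in $(a,F)$, with $w^1(t_1)=a$ and $\PP w^1=F$. Replacing $h$ by $h-h[w^1]$, we may assume that $a=F=0$.

On a half-plane $\operatorname{Re}z\ge z_0$ with $z_0$ large, the equation $\lambda^5-\lambda^3-\lambda=z$ has a holomorphic root $\lambda(z)\sim e^{4\pi i/5}z^{1/5}$, and $\operatorname{Re}\lambda<0$. For $g\in C_c^\infty(t_0,t_1)$, let $y$ be the real part of the inverse Laplace transform of $\lambda^{-2}e^{\lambda x}\widehat g(z)$. Then $y$ is smooth for $x\geq0$, vanishes for $t\le t_0$, and satisfies $\PP y=0$ and $y_{xx}(\cdot,0)=g$.

By Plancherel's theorem, the traces of $\partial_x^jy$ at $x=0$ and $x=L$ are bounded in $H^{(2-j)/5}(I)$ by $C\|g\|_{L^2}$, for $j=0,1,2$. Lemma \ref{lin} then bounds $\|y(t_1)\|$. So the reflection of $y$ has norm at most $C\|g\|_{L^2}$ in $\XX(I)$. Extend by density and take for $g$ the reflection of $h$.
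\end{proof}

\section{Control of the whole trajectory}\label{S4}

\subsection{Stability around large waves}
Consider a real finite sum
\begin{equation}\label{W}
W=N^2\sum_\ell a_\ell(t)e^{i(k_\ell x+\Omega(k_\ell)t)},
\end{equation}
where the $a_\ell\in C_c^\infty(0,T)$ are independent of $N$, and $|k_\ell|/N\to1$. Although $W_x$ has size $N^3$, the linearization at $W$ is stable uniformly in $N$.

\begin{lemma}\label{stab}
For large $N$, the solution on $\R$ of $\PP w+(Ww)_x=F$, $w(0)=0$, satisfies
\[
|w(t)|_0^2\le C\int_0^t|F|_{-2}^2\,dt',\qquad 0\le t\le T,
\]
with $C$ independent of $N$.
\end{lemma}

\begin{proof}
For fixed $N$ the problem is well posed by \eqref{par}. By causality we may set $F=0$ outside $[0,t]$. We solve for all positive times and put $w=0$ for negative times. For $\mu\ge10$ let $\Lambda=(\xi^4+\mu)^{1/4}$, and let $[w]_s$ be the $L^2(\R^2)$ norm of $\Lambda^s$ times the Fourier transform of $e^{x-\mu t}w$. All multipliers below refer to this transform. We have $[w]_2<\infty$ by \eqref{diss} and \eqref{par}. Until $\mu$ is fixed, constants are independent of $\mu$ and $N$.

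The operator $G=\PP^{-1}$ has symbol $1/(i\Delta)$, where
\[
\Delta(\tau,\xi)=\tau-i\mu-\Omega(\xi+i),\qquad|\Delta|\ge\Lambda^4/2 .
\]
Let $\Pi$ be the projection on $|\xi|\le N/4$. The key estimate is
\begin{equation}\label{key}
[\Pi WG\partial_xW\Pi w]_{-1}\le C[\Pi w]_1 .
\end{equation}
To prove it, write each $a_\ell$ as a Fourier integral. Pairs of waves whose frequencies have the same sign contribute nothing. The other terms group into operators $N^4(e_1G\partial_xe_2+e_2G\partial_xe_1)$, where
\[
e_1=e^{i(kx+(\Omega(k)+\nu)t)},\qquad e_2=e^{-i(k'x+(\Omega(k')+\nu')t)},\qquad k,k'\sim N .
\]
Such an operator is a multiplier $N^4b$ followed by multiplication by $e_1e_2$. With $\zeta=\xi+i$ and $\zeta'=\zeta+k-k'$, we have
\[
b=\frac{\zeta+k}{\Delta_1}+\frac{\zeta-k'}{\Delta_2}
=\frac{\zeta+\zeta'}{\Delta_1}+(\zeta-k')\frac{\Delta_1-\Delta_2}{\Delta_1\Delta_2}.
\]
Here $\Delta_1=\Delta(\tau+\Omega(k)+\nu,\xi+k)$ and $\Delta_2=\Delta(\tau-\Omega(k')-\nu',\xi-k')$. Both have modulus at least $cN^4$ when $|\xi|\le N/4$. Moreover,
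\[
\Delta_1-\Delta_2-\nu-\nu'=\Omega(k)+\Omega(k')-\Omega(k+\zeta)-\Omega(k'-\zeta).
\]
Up to sign, this is the second difference of $\Omega$ at $k'-\zeta$ with steps $\zeta$ and $\zeta'$, so it is $O(N^3|\zeta||\zeta'|)$. Hence $N^4|b|\le C(1+|\nu|+|\nu'|)|\zeta||\zeta'|$. Integration against the rapidly decreasing transforms of the $a_\ell$ proves \eqref{key}.

Now put $\mathcal B=(1-\Pi)G\partial_xW$ and $y=(1-\Pi)GF$. Then
\[
[\mathcal Bw]_0\le CN^{-1}[w]_0,\qquad [y]_0\le CN^{-2}[F]_{-2},\qquad w=\Pi w+y-\mathcal Bw .
\]
It follows that $[w]_0\le C([\Pi w]_0+[F]_{-2})$ and
\[
w=\Pi w-\mathcal B\Pi w+(1-\mathcal B)y+\mathcal B^2w .
\]
Apply $\Pi W$. Using $\Pi W\Pi=0$, $|W|\le CN^2$ and \eqref{key}, we get
\[
[\Pi Ww]_{-1}\le C([\Pi w]_1+[F]_{-2}).
\]
Since $\Pi w=G\Pi(F-\partial_xWw)$, this gives $[\Pi w]_2\le C[F]_{-2}+C\mu^{-1/4}[\Pi w]_2$. Fix $\mu$ large. We obtain $[\Pi Ww]_{-1}\le C[F]_{-2}$.

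Finally, write $w=G(F-\partial_x\Pi Ww)-G(1-\Pi)\partial_xWw$. By \eqref{par}, the first term is at most $C[F]_{-2}$ in the norm $\sup_{[0,T]}|\cdot|_0$. By \eqref{diss} and Duhamel's formula, the second is at most
\[
CN^2\int_0^\infty\theta^{-1/4}e^{-c\theta N^4}d\theta\ \sup_{[0,T]}|w|_0\le\frac CN\sup_{[0,T]}|w|_0 ,
\]
and it can be absorbed.
\end{proof}

\begin{lemma}\label{nl}
Let $W$ be zero or as in \eqref{W}, and let $\chi\in C_c^\infty(\R)$ and $M>0$. There are $\delta_0,C>0$ such that the following holds for all large $N$. Suppose that $V\in\EE$, that $|V|\le M$ for $x\in\operatorname{supp}\chi$, and that $R\in L^2(0,T;L^2_{loc})$ satisfies $\int_0^T|\chi R|_{-2}^2\le\delta^2\le\delta_0^2$. Then
\[
\PP w+(Ww)_x+\big(\chi(Vw+w^2/2)\big)_x=-\chi R,\qquad w(0)=0,
\]
has a solution $w\in\EE$ with $\sup_t|w|_0\le C\delta$.
\end{lemma}

\begin{proof}
Since $L^1(\R)\subset H^{-1}(\R)$, the third term is Lipschitz from the unit ball of $|\cdot|_0$ into $|\cdot|_{-2}$, with constant $C(M+1)$. Lemma \ref{stab} therefore gives a contraction in the norm $\sup_te^{-\lambda t}|w|_0$, on the ball of radius $e^{-\lambda T}$, if $\lambda$ is large and then $\delta_0$ is small. For fixed $N$, \eqref{par} with $s=0$ gives $\int|w|_2^2<\infty$. Then $\int|\PP w|_0^2<\infty$ by \eqref{GN}, and \eqref{par} with $s=2$ gives $w\in\EE$.
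\end{proof}

\subsection{The force created by the waves}
To a \emph{label} $\ell=(n,\beta,j)\in\mathbb Z\times\R\times\mathbb Z$ we attach
\[
d_\ell=\beta N^{1/2}+jN^{1/4},\qquad\sigma_\ell=n\Omega(N)+\Omega'(N)d_\ell,\qquad\vartheta_\ell=k_\ell x+\sigma_\ell t .
\]
If $|n|\ne1$, we set $k_\ell=nN+d_\ell$. If $|n|=1$, then $k_\ell$ is the real solution of $\Omega(k_\ell)=\sigma_\ell$. In that case, with $r(k)=k/\Omega'(k)$, Taylor's formula gives
\begin{equation}\label{tay}
\begin{aligned}
k_\ell&=nN+d_\ell-2nd_\ell^2/N+O(N^{-1/2}),\\
r(k_\ell)&=nr(N)+r'(N)d_\ell+\tfrac{12}5nN^{-5}d_\ell^2+O(N^{-9/2}).
\end{aligned}
\end{equation}

A \emph{profile} of class $\OO(N^p)$ is a sum $\sum c_\ell(t,x;N)e^{i\vartheta_\ell}$ over a fixed finite set of labels, in which the $c_\ell$ and each of their derivatives are $O(N^p)$ on compact sets. Profiles can be multiplied, and their labels then add, because $k_\ell+k_{\ell'}-k_{\ell+\ell'}=O(1)$. We write $\langle\cdot\rangle$ for the coefficient of the zero label, and call a profile \emph{oscillating} if that label is absent. Since $|k_\ell|\to\infty$ for $\ell\ne0$, an oscillating $\OO(1)$ profile tends to zero in $H^{-1}_{loc}$, uniformly in $t$.

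We will use the following inversion rule.

\smallskip
$(*)$ \emph{If $F\in\OO(N^p)$ is oscillating, there is $Y\in\OO(N^{p-4})$, with the same labels, such that $\PP Y-F\in\OO(1)$.}
\smallskip

Indeed, $\PP$ acts on $c_\ell$ as $\partial_t+i\sigma_\ell-i\Omega(k_\ell-i\partial_x)$. If $|n|\ne1$ and $\ell\ne0$, this is a constant of modulus at least $cN^{17/4}$ plus a differential operator with coefficients $O(N^4)$. If $|n|=1$, it is $-\Omega'(k_\ell)\partial_x$ plus an operator with coefficients $O(N^3)$. Invert the leading part, by division or by integration from $x=0$. The error gains a factor $N^{-1/4}$, and finitely many repetitions prove $(*)$. The construction preserves reality and does not enlarge the support in $t$.

Let $\LL_+$ be a finite set of labels with $n=1$, and let $\LL=\LL_+\cup(-\LL_+)$. Take $a_\ell\in C_c^\infty(0,T)$ with $a_{-\ell}=\overline{a_\ell}$, and put $A_\ell=N^2a_\ell$. Then $W=\sum_\LL A_\ell e^{i\vartheta_\ell}$ has the form \eqref{W}. Define
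\[
m=\frac15\sum_{\LL_+}|a_\ell|^2,\qquad
\Sigma=\frac1{30}\sum_{\substack{\ell_i\in\LL_+\\ \ell_1+\ell_2=\ell_3+\ell_4}}a_{\ell_1}a_{\ell_2}\overline{a_{\ell_3}a_{\ell_4}}\,e^{-2i(\beta_1^2+\beta_2^2-\beta_3^2-\beta_4^2)x}.
\]

\begin{lemma}\label{wkb}
Let $v\in\EE$ be smooth for $t$ in a neighborhood of the supports of the $a_\ell$. There are real oscillating profiles $W_2\in\OO(1)$, $W_3\in\OO(N^{-1})$ and $W_4\in\OO(N^{-2})$, vanishing for $t$ outside these supports, such that
\[
\NN(v+W+W_2+W_3+W_4)\longrightarrow\NN(v)+m'-2mv_x+\Sigma_x
\]
in $L^2(0,T;H^{-2}_{loc})$ as $N\to\infty$. The profile $W_2$ does not depend on $v$.
\end{lemma}

\begin{proof}
We abbreviate the subscript $\ell_i$ to $i$.

\smallskip
\noindent\textbf{Step 1. The correctors.}
Put $g(p,\sigma)=p/(\Omega(p)-\sigma)$ and $g_{12}=g(k_1+k_2,\sigma_1+\sigma_2)$. For $\ell_1,\ell_2\in\LL$ with $\ell_1+\ell_2\ne0$,
\begin{equation}\label{g}
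N^4g_{12}\to\tfrac1{15}\quad\text{if }n_1=n_2,\qquad N^4g_{12}\to-\tfrac15\quad\text{if }n_1=-n_2 .
\end{equation}
Set
\[
W_2=\tfrac12\sum_{\ell_1+\ell_2\ne0}g_{12}A_1A_2e^{i(\vartheta_1+\vartheta_2)} .
\]
As $\langle W^2\rangle$ is independent of $x$, the profile $\PP W_2+WW_x$ is oscillating and $\OO(1)$. By $(*)$, choose $W_3$ and then $W_4$ so that
\begin{equation}\label{W3}
\PP W_3+\PP W+\big(W(v+W_2)\big)_x\in\OO(1)
\end{equation}
and $\PP W_4+(WW_3-\langle WW_3\rangle)_x\in\OO(1)$. The labels of $W$ and $W_3$ have odd $n$, and those of $W_2$ and $W_4$ have even $n$. In particular $WW_4$ is oscillating. Expanding the square, we find
\[
\NN(v+W+W_2+W_3+W_4)=\NN(v)+\partial_x\langle WW_3+\tfrac12W_2^2\rangle+R_1+\partial_x(R_2+R_3).
\]
Here $R_1,R_2\in\OO(1)$ are oscillating and $R_3\in\OO(N^{-1})$, so the remainders tend to zero in $H^{-2}_{loc}$. It remains to compute the mean term.

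\smallskip
\noindent\textbf{Step 2. The quadratic terms.}
For $\ell\in\LL$, let $y_\ell=O(N^{-1})$ and $q_\ell=O(N^2)$ be the coefficients of $e^{i\vartheta_\ell}$ in $W_3$ and in $W(v+W_2)$. Dropping the index, \eqref{W3} gives
\[
\Omega'(k)y_x-\tfrac i2\Omega''(k)y_{xx}=A'+ikq+q_x+O(N).
\]
This relation may be differentiated, so $y_{xx}=ir(k)q_x+O(N^{-2})$. Since $\frac12\Omega''(k)r(k)\to2$, we obtain
\[
y_x=ir(k)q+\frac{A'-q_x}{5N^4}+o(N^{-2}).
\]
Insert this in $\partial_x\langle WW_3\rangle=\sum_\LL\overline{A_\ell}\,\partial_xy_\ell$. The terms with $A'$ give $m'$. The part $Av$ of $q$ gives $-2mv_x$, because $\sum_\LL r(k_\ell)|A_\ell|^2=0$ by the oddness of $r$.

\smallskip
\noindent\textbf{Step 3. The quartic terms.}
What is left, together with $\frac12\partial_x\langle W_2^2\rangle$, equals up to $o(1)$
\[
i\sum A_1A_2A_3A_4e^{i\xi x}\Big(-\frac{g_{12}r_4}2-\frac{\xi g_{12}}{10N^4}+\frac{\xi g_{12}g_{34}}8\Big).
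\]
The sum is over $\ell_i\in\LL$ with $\ell_1+\dots+\ell_4=0$ and $\ell_1+\ell_2\ne0$, and we have written $\xi=\sum k_i$ and $r_i=r(k_i)$. Symmetrizing the first term, we may replace the bracket by $\kappa/8$, where
\[
\kappa=-g_{12}\sum_{i=1}^4r_i-(g_{34}-g_{12})(r_1+r_2)-\tfrac45N^{-4}\xi g_{12}+\xi g_{12}g_{34}.
\]
By \eqref{tay},
\[
\xi=-2\sum n_i\beta_i^2+o(1),\qquad N^4\sum r_i=-\tfrac65\xi+o(1).
\]
With $p=k_1+k_2$ and $\sigma=\sigma_1+\sigma_2$, we have $g_{34}-g_{12}=g(p-\xi,\sigma)-g(p,\sigma)$. We apply the mean value theorem in two cases.

If $n_1=n_2=\pm1$, then $\partial_pg\sim\mp\frac{13}{90}N^{-5}$ and $r_1+r_2\sim\pm\frac25N^{-3}$. With \eqref{g}, this gives
\[
N^8\kappa=\Big(\frac{18}{225}-\frac{13}{225}-\frac{12}{225}+\frac1{225}\Big)\xi+o(1)=-\frac2{75}\xi+o(1).
\]
If $n_1=-n_2$, then $cN^{1/4}\le|p|\le CN^{1/2}$ and $\sigma\sim5N^4p$, so $\partial_pg\sim-1/\sigma$. Also $(r_1+r_2)/\sigma\sim r'(N)/\Omega'(N)\sim-\frac3{25}N^{-8}$. Hence
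\[
N^8\kappa=\Big(-\frac6{25}+\frac3{25}+\frac4{25}+\frac1{25}\Big)\xi+o(1)=\frac2{25}\xi+o(1).
\]
The excluded quadruples, with $\ell_1+\ell_2=0$, have $\xi=0$ and may be restored in the limit. Of the six sign patterns $(n_1,\dots,n_4)$, two belong to the first case and four to the second. Since $\frac18\big(-\frac4{75}+\frac8{25}\big)=\frac1{30}$, the limit is $\Sigma_x$.
\end{proof}

\subsection{Nonlinear result}

\begin{proof}[Proof of Theorem \ref{path}]
It suffices to find $u\in\XX([0,T])$ with $\NN(u)=f$, $u(0)=\gamma(0)$ and arbitrarily small errors. Density and continuous dependence then let us replace its boundary values by $C_c^\infty$ functions.

\smallskip
\noindent\textbf{Step 1. Preparation of the path.}
The local solution with zero boundary values lies in $H_0^2(0,L)$ at almost every time. Follow it up to such a time $t_0$, chosen small, and replace $\gamma$ on $[t_0,T]$ by $\gamma+u(t_0)-\gamma(t_0)$. We may thus assume that $\gamma(0)\in H_0^2(0,L)$.

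Extend $\gamma$ and $f$ by zero in $x$. Approximate $\gamma$ in $C([0,T];L^2(\R))$ by $\gamma^\sharp\in C_c^\infty([0,T]\times\R)$, and put
\[
\Gamma=\gamma^\sharp+e^{-tP}\big(\gamma(0)-\gamma^\sharp(0)\big).
\]
Then $\Gamma(0)=\gamma(0)$, and $\Gamma\in\EE$ by \eqref{par}. Since $e^{-tP}$ is unitary, $\Gamma$ is close to $\gamma$ in $C([0,T];L^2(\R))$. Fix $\Gamma$ and put $F=f-\NN(\Gamma)\in L^2(0,T;L^2_{loc})$. Fix cutoffs $\chi,\chi_1\in C_c^\infty(\R)$ with $\chi=1$ near $[0,L]$ and $\chi_1=1$ near $\operatorname{supp}\chi$. Let $I_1$ be a compact interval containing $\operatorname{supp}\chi_1$.

\smallskip
\noindent\textbf{Step 2. Choice of the amplitudes.}
Approximate $F$ in $L^2((0,T)\times I_1)$ by $F^\sharp\in C_c^\infty((0,T)\times\R)$. Let $\eta\in C_c^\infty(0,T)$ be real and equal to $1$ on the time support of $F^\sharp$. For a large constant $C_0$, the function $\psi=\eta\,(C_0+\int_0^xF^\sharp)^{1/2}$ is smooth and satisfies $\partial_x(\eta\psi)^2=F^\sharp$.

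Let $b_1,b_2,\ldots\in[1,2]$ be rationally independent. The functions $e^{-4ib_l^2x}$ span a dense subspace of $C^1(I_1)$. Indeed, the Fourier transform of an annihilating functional is entire, and its zeros accumulate. Using a partition of unity in $t$, we approximate $\psi$ in $C([0,T];C^1(I_1))$ by a finite sum $\sum_l\psi_l(t)e^{-4ib_l^2x}$ with $\psi_l\in C_c^\infty(0,T)$. Let $\Psi$ be $\eta$ times this sum. Then $\partial_x|\Psi|^2$ is as close to $F$ in $L^2((0,T)\times I_1)$ as we wish.

For an integer $J$, let $\LL_+$ consist of the labels $(1,\pm b_l,j)$, with $l$ in the finite sum and $1\le j\le J$. Set
\[
a_{(1,b_l,j)}=\varrho\,\psi_l/2,\qquad a_{(1,-b_l,j)}=\varrho\,\eta,\qquad\varrho^4=\frac{90}{2J^3+J}.
\]
The equation $j_1+j_2=j_3+j_4$ has $(2J^3+J)/3$ solutions. If $\beta_1+\beta_2=\beta_3+\beta_4\ne0$, rational independence gives $\{\beta_1,\beta_2\}=\{\beta_3,\beta_4\}$, and the corresponding term of $\Sigma$ is constant in $x$. The terms with $\beta_1+\beta_2=\beta_3+\beta_4=0$ add up to $|\Psi|^2$. Therefore, for fixed $\Psi$,
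\begin{equation}\label{gain}
\Sigma_x=\partial_x|\Psi|^2\quad\text{for every }J,\qquad\|m\|_{C^1[0,T]}=O(J^{-1/2}).
\end{equation}

\smallskip
\noindent\textbf{Step 3. The slow part.}
Apply Lemma \ref{nl} with no waves, with the cutoff $\chi_1$, and with
\[
V=\Gamma-2m,\qquad R=\Sigma_x-F+m'-2m\Gamma_x .
\]
As long as $m\le1$, its constants are independent of $\Psi$ and $J$. By \eqref{gain}, $R$ is arbitrarily small on $I_1$ if we choose first $\Psi$ and then $J$. We obtain $v=\Gamma+w\in\EE$, close to $\Gamma$ in $C([0,T];L^2(0,L))$, with $v(0)=\gamma(0)$ and
\begin{equation}\label{eff}
\NN(v)+m'-2mv_x+\Sigma_x=f\quad\text{near }\operatorname{supp}\chi .
\end{equation}
We also take $J$ so large that $m$ is as small as we wish. The amplitudes are now fixed.

\smallskip
\noindent\textbf{Step 4. Adding the waves.}
Let $\delta_0$ and $C$ be given by Lemma \ref{nl} for these waves, the cutoff $\chi$, and $M=\sup_{[0,T]\times I_1}|v|+\limsup_N\|W_2\|_\infty+1$. Fix $\delta\le\delta_0$ with $C\delta$ small.

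Using a cutoff in time and a mollifier in $(t,x)$, replace $v$ by a function $v^\sharp$ that is smooth near the time supports of the $a_\ell$ and equals $v$ near $t=0$ and $t=T$. We can take $v^\sharp$ arbitrarily close to $v$ in $\EE$, so that the error in \eqref{eff} is arbitrarily small in $L^2$. Put
\[
V=v^\sharp+W_2+W_3+W_4,\qquad R=\NN(W+V)-f .
\]
By Lemma \ref{wkb}, the hypotheses of Lemma \ref{nl} hold with this $\delta$ for large $N$. The resulting function $u=W+V+w\in\EE$ solves $\NN(u)=f$ in $Q_T$, with $u(0)=\gamma(0)$ and $u(T)=v(T)+w(T)$.

The correctors $W_2,W_3,W_4$ tend to zero in $C([0,T];H^{-2}(0,L))$. The differences of distinct frequencies $k_\ell$ tend to infinity, so, uniformly in $t$,
\[
\|W\|_{H^{-2}(0,L)}^2\le\Big\|\sum_\LL k_\ell^{-2}A_\ell e^{i\vartheta_\ell}\Big\|^2\longrightarrow10Lm(t).
\]
All the errors are therefore as small as required.
\end{proof}

\begin{remark}\label{param}
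Suppose that $\gamma_z$ depends continuously on $z$ in a compact metric space, and that $\gamma_z(0)$ is independent of $z$. Then $u_z$ can be chosen continuous in $\XX([0,T])$, with controls that are continuous in $C^\infty$ and supported in a fixed compact subset of $(0,T)$.

Indeed, $t_0$ can be chosen independent of $z$ by equicontinuity. The functions $\gamma^\sharp,F^\sharp,v^\sharp$ and the final controls are obtained by cutoffs and mollifiers, which converge uniformly on compact families. The $\psi_l$ are obtained from a partition of unity in $(t,z)$, so one set of labels serves for all $z$. The constants in Lemmas \ref{stab}--\ref{wkb} involve finitely many seminorms of the data, so one $N$ serves as well. For this $N$, the correctors and the fixed points depend continuously on their data.
\end{remark}

\section{Boundary control with the overdetermination condition}\label{S5}

Changing the signs of $\omega$ and $\varphi$ if necessary, we assume that $\omega''(L)>0$. As in Section \ref{S3}, $s=L-x+1/N$.

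\subsection{A boundary layer}

\begin{lemma}\label{layer}
Let $\alpha\in C_c^\infty(0,T)$ be real, and let $B$ be a real polynomial in $x$ with coefficients in $C^\infty([0,T])$. For large $N$ there is a smooth real function $Z$ on $\overline{Q_T}$, vanishing for $t\notin\operatorname{supp}\alpha$, such that $|Z|\le CN^{-1/2}s^{-4}$ and, as $N\to\infty$,
\[
QZ\to\alpha^2\ \text{ in }C^1([0,T]),\qquad R:=\NN(Z)+(BZ)_x\to0\ \text{ uniformly}.
\]
\end{lemma}

\begin{proof}
Put $\theta=N^5t$, $y=N(L-x)$ and $Z=N^4\ZZ(t,\theta,y)$. Then $R=N^9(\ZZ_\theta+\partial_y^5\ZZ-\mathcal F(\ZZ))$, where
\[
\mathcal F(\ZZ)=\ZZ\ZZ_y+N^{-2}\ZZ_{yyy}+N^{-4}\big((1+B)\ZZ\big)_y-N^{-5}\ZZ_t .
\]
We work with trigonometric polynomials in $\theta$ whose coefficients are smooth in $t$ and of Schwartz class in $y\ge0$. All bounds refer to every seminorm of the coefficients. We have $QZ=N\,M_N(\ZZ)$, where
\[
M_N(\phi)=\int_0^{NL}\phi(y)\,N^2\omega(L-y/N)\,dy .
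\]
The kernel is bounded by $Cy^2$ and converges to $\omega''(L)y^2/2$. In particular $M_N(e^{\lambda y})\to-\omega''(L)\lambda^{-3}\ne0$ when $\operatorname{Re}\lambda<0$.

The operator $\partial_\theta+\partial_y^5$ has a right inverse $\mathcal R$, bounded uniformly in $N$ on each harmonic, such that $M_N$ annihilates the nonzero harmonics of its values. On the zero harmonic, integrate five times from infinity. On the harmonic $e^{in\theta}$ with $n>0$, factor $in+\partial_y^5$ into operators $\partial_y-\lambda$. Invert each one by integrating from $0$ if $\operatorname{Re}\lambda<0$, and from infinity otherwise. Then subtract a multiple of a decaying homogeneous solution to cancel $M_N$. For $n<0$ use conjugation.

The equation $\lambda^5=-i$ has two roots $\lambda_1,\lambda_2$ with negative real part. Put
\[
\Phi=\frac{e^{\lambda_1y}}{M_N(e^{\lambda_1y})}-\frac{e^{\lambda_2y}}{M_N(e^{\lambda_2y})},\qquad
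\Theta(y)=\frac16\int_y^\infty(y'-y)^3|\Phi(y')|^2dy' .
\]
Then $M_N(\Phi)=0$, $\Theta''''=|\Phi|^2$, and $M_N(\Theta)$ has a positive limit. Define
\[
\ZZ^0=\frac{\alpha(t)}{\sqrt{N M_N(\Theta)}}\big(e^{i\theta}\Phi+e^{-i\theta}\overline\Phi\big),\qquad\ZZ^{j+1}=\ZZ^0+\mathcal R\mathcal F(\ZZ^j).
\]
By induction, $\ZZ^j=O(N^{-1/2})$ and $\ZZ^{j+1}-\ZZ^j=O(N^{-1-j/2})$. Take $\ZZ=\ZZ^{18}$. Then $R=N^9(\mathcal F(\ZZ^{17})-\mathcal F(\ZZ^{18}))=O(N^{-1})$. The bound on $Z$ follows from $|\ZZ|\le CN^{-1/2}(1+y)^{-4}$.

Finally, $\mathcal F(\ZZ^{17})=\ZZ^0\ZZ^0_y+O(N^{-3/2})$. So the zero harmonic of $\ZZ$ is $\alpha^2\Theta/(NM_N(\Theta))+O(N^{-3/2})$. It is the only harmonic that contributes to $QZ$. Hence $QZ=\alpha^2+O(N^{-1/2})$ in $C^1([0,T])$.
\end{proof}

\subsection{From an inequality to the exact condition}

\begin{proposition}\label{comp}
Let $\varphi\in H^1(0,T)$. Let $U\in\XX([0,T])$ solve $\NN(U)=f$ and have traces $h_1,\dots,h_4\in C^\infty([0,T])$. Suppose that $p=\varphi-QU$ is nonnegative and vanishes at $0$ and $T$. Then for every $\eps>0$ there is $u\in\XX([0,T])$ with
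\[
\NN(u)=f,\qquad Qu=\varphi,\qquad u(0)=U(0),\qquad\|u(T)-U(T)\|\le\eps .
\]
If $U$ depends continuously on a parameter in a compact metric space, with $h_1,\dots,h_4$ continuous in $C^\infty$, then $u$ can be chosen continuous in that parameter.
\end{proposition}

\begin{proof}
Let $B$ be the cubic polynomial in $x$ with the same traces $h_1,\dots,h_4$ as $U$, and put $U^\flat=U-B$. Lemma \ref{hardy}, applied to $U^\flat$, gives
\begin{equation}\label{flat}
\int_0^TD(U^\flat)^2dt\le CN^{1/4}.
\end{equation}

The function $p$ is a limit in $H^1(0,T)$ of squares $\alpha^2$ with $\alpha\in C_c^\infty(0,T)$. To see this, approximate $p$ by a nonnegative $p_1\in C_c^\infty(0,T)$, using a cutoff and a mollifier. Then take $\alpha=\eta\sqrt{p_1+\delta}$, where $\eta\in C_c^\infty(0,T)$ equals $1$ on $\operatorname{supp}p_1$ and $\delta>0$ is small.

For such an $\alpha$, let $Z$ be given by Lemma \ref{layer}. Let $u$ be the maximal solution from Lemma \ref{loc} with initial state $U(0)$, target $\varphi$, and the traces $h_1,\dots,h_4$ of $B+Z$. Then $w=u-U-Z$ equals $S(0,h[w],F,0)$, where
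\[
F=-R-(Uw+w^2/2)_x-\big(Z(w+U^\flat)\big)_x,\qquad Qw=p-QZ .
\]
We estimate $w$ as long as $\|w\|\le1$. Below, $C$ may depend on $U$ but not on $\alpha$ or $N$, while $C_\alpha$ may also depend on $\alpha$.

Since $\rho'\le C/s$ and $w\in H_0^2$, we have $\|(\rho w)_x\|_\infty\le C\|w_{xx}\|$. Thus
\[
\Big|\int\rho w\,(Uw+w^2/2)_x\Big|\le C\|w\|\,\|w_{xx}\| .
\]
For $g\in H_0^2(0,L)$, the bounds $|Z|\le C_\alpha N^{-1/2}s^{-4}$ and $|\omega'|\le Cs$ give
\begin{align*}
\Big|\int\rho w\,(Zg)_x\Big|&\le C_\alpha N^{-1/2}\int\frac{|g|}{s^4}\Big(|w_x|+\frac{|w|}s\Big)\le C_\alpha N^{-1/2}D(g)D(w),\\
\Big|\int\omega\,(Zg)_x\Big|^2&\le C_\alpha\frac{\log N}N\,D(g)^2 .
\end{align*}
By \eqref{Qid} it follows that
\[
h[w]^2\le C\big(|(p-QZ)'|^2+\|w\|^2+\|R\|^2\big)+C_\alpha\frac{\log N}N\big(D(w)^2+D(U^\flat)^2\big).
\]
Insert these bounds in Lemma \ref{hardy}. For large $N$, Young's inequality lets its left side absorb the terms containing $D(w)$ and $\|w_{xx}\|$. We are left with
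\[
\frac d{dt}\int\rho w^2\le C\big(\|w\|^2+|(p-QZ)'|^2+\|R\|^2\big)+C_\alpha N^{-3/4}D(U^\flat)^2 .
\]
Gronwall's lemma, \eqref{flat} and Lemma \ref{layer} yield
\[
\sup_t\|w\|^2\le C\|p-\alpha^2\|_{H^1}^2+o(1)\qquad(N\to\infty).
\]
Choose first $\alpha$ and then $N$ so that the right side is less than $\min(\eps,1/2)^2$. Then $\|w\|$ never reaches $1$, so $\|u\|$ is bounded and $u$ exists on $[0,T]$. Since $Z(T)=0$, we have $\|u(T)-U(T)\|\le\eps$.

For a compact family, use the same cutoffs, mollifier, $\delta$ and $N$ for all members. Then $\alpha$, $B$ and $Z$ are continuous in the parameter, and so is $u$, by Lemma \ref{loc}.
\end{proof}

\subsection{Nonlinear result}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Step 1. States that can be steered to $u_T$.}
Let $I=[T_1,T]$, with $0<T_1<T$ and $T-T_1$ small. By Lemma \ref{back} and \eqref{Lip}, the map $u\mapsto S^-(u_T,\KK(u))$ is a contraction on a ball of $\XX(I)$. Its fixed point $\bar u$ is a zero of the smooth map
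\[
\mathcal G(u)=\big(u(T)-u_T,\ (\PP u,h[u])-\KK(u)\big).
\]
By \eqref{loop} and the compatibility condition at $T$, every zero of $\mathcal G$ satisfies $\NN(u)=f$ and $Qu=\varphi$ on $I$, and ends at $u_T$. For small $|I|$, the operator $\mathcal G'(\bar u)S^-=\mathrm{Id}-(0,\KK'(\bar u)S^-)$ is invertible. Hence the zeros of $\mathcal G$ near $\bar u$ form a Hilbert manifold $\mathcal M$, whose tangent space at $\bar u$ is $\ker\mathcal G'(\bar u)$.

We claim that
\[
E=\{w(T_1):w\in\ker\mathcal G'(\bar u)\}
\]
is closed and has finite codimension in $L^2(0,L)$. Let $\mathcal Tw=(w(T_1),\mathcal G'(\bar u)w)$. Take a smooth function $\eta(t)$ with $\eta(T_1)=1$ and $\eta(T)=0$, and put
\[
\mathcal S(a_1,a,F,h)=\eta\,S(a_1,h,F,0)+(1-\eta)\,S^-(a,F,h).
\]
This function has end states $a_1$ and $a$, boundary value $h$, and source $F+\eta'(S-S^-)$. Both $\KK'(\bar u)$ and the embedding $\XX(I)\subset L^2(Q_I)$ are compact, so $\mathcal T\mathcal S$ is the identity plus a compact operator. The range of $\mathcal T$ is therefore closed and of finite codimension. Since $E=\{a_1:(a_1,0)\in\operatorname{Ran}\mathcal T\}$, the claim follows.

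For $u\in\mathcal M$ we have $u(T_1)-\bar u(T_1)\in\omega^\perp$. Thus $\omega^\perp=E\oplus E_0$, an orthogonal sum with $\dim E_0<\infty$. Let $\pi$ and $\pi_0$ be the corresponding projections. The map $u\mapsto\pi(u(T_1)-\bar u(T_1))$ from $\mathcal M$ to $E$ is a submersion at $\bar u$, so it has a continuous local section. We obtain a continuous map $\psi$ from a neighborhood of $0$ in $E$ into $E_0$, with $\psi(0)=0$, such that
\begin{equation}\label{graph}
\bar u(T_1)+e+\psi(e)\ \text{ is the initial state of an element of }\mathcal M
\end{equation}
for all small $e\in E$.

\smallskip
\noindent\textbf{Step 2. Approximate steering under the condition.}
Let $z$ range over the closed unit ball $\mathbb B$ of $E_0$, and put $a_z=\bar u(T_1)+z$. Then $\int a_z\omega=\varphi(T_1)$. For small $\delta>0$ we build a solution $U_z$ on $[0,T_1]$, starting from $u_0$, in three pieces.

On $[0,\delta]$, use Lemma \ref{loc} with $\widetilde h=0$ and target $\varphi(t)-t$.

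On $[\delta,T_1-\delta]$, take the affine path from the state just reached to $a_z$. Add a time dependent multiple of $\omega$ to obtain a path $\gamma_z$ with $Q\gamma_z=\varphi-\delta$. This multiple vanishes at $t=\delta$, and its value at $t=T_1-\delta$ tends to zero with $\delta$. Theorem \ref{path} and Remark \ref{param} give $U_z$ with final error at most $\delta$ in $L^2$. Since $\omega\in H_0^2$, we can also ensure that $p_z=\varphi-QU_z$ takes values in $[\delta/2,2\delta]$ on this interval.

On $[T_1-\delta,T_1]$, use Lemma \ref{loc} with $\widetilde h=0$ and target
\[
\varphi(t)-p_z(T_1-\delta)\,(T_1-t)/\delta .
\]
The data are bounded uniformly in $\delta$ and $z$, so the lemma applies for small $\delta$. By \eqref{loop} and \eqref{Lip}, the $L^2$ norms of $\PP U_z$ and $h[U_z]$ on this piece tend to zero with $\delta$. The linear semigroup with zero boundary values is strongly continuous, uniformly on compact sets. Hence $U_z(T_1)\to a_z$ as $\delta\to0$, uniformly in $z$.

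The concatenated family satisfies the hypotheses of Proposition \ref{comp} on $[0,T_1]$. So, for any $\eps>0$, there is a continuous family of solutions $u_z$ with $u_z(0)=u_0$ and $Qu_z=\varphi$ on $[0,T_1]$, such that
\[
u_z(T_1)=\bar u(T_1)+z+e(z),\qquad e(z)\in\omega^\perp,\quad\|e(z)\|\le\eps .
\]

\smallskip
\noindent\textbf{Step 3. Exact matching.}
For small $\eps$, the continuous map $z\mapsto\psi(\pi e(z))-\pi_0e(z)$ sends $\mathbb B$ into itself. By Brouwer's theorem it has a fixed point $z$. For this $z$,
\[
u_z(T_1)=\bar u(T_1)+\pi e(z)+\psi(\pi e(z)).
\]
By \eqref{graph}, we can continue $u_z$ on $[T_1,T]$ by an element of $\mathcal M$. The resulting function $u\in\XX([0,T])$ solves $\NN(u)=f$, joins $u_0$ to $u_T$, and satisfies \eqref{IO}. Its boundary values are the required controls.
\end{proof}

\end{document}
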